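# Pseudo-Transient Continuation for Quadratic Programming with Arbitrary Diagonal Gains: A Uniform Finite-Length Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this letter, we strengthen the global convergence theorem of Calogero, Pagone and Rizzo for pseudo-transient continuation (PTC) on strictly convex quadratic programs (QPs). We require only that each multiplier either rests or moves against the sign of its own residual. For every feasible QP, the length of any such trajectory is at most a constant times its initial distance from the set of optimal multipliers. The constant depends only on the dual Hessian, and the multipliers need not be unique or form a bounded set. Consequently, PTC with nonnegative, locally integrable diagonal gains converges globally to an optimal multiplier of a feasible QP if and only if every gain has infinite integral. On infeasible QPs, such gains yield certificates of infeasibility in the limit. The length bound extends to implicit steps of any size and to explicit steps with a fixed stability margin, including Hildreth's method in arbitrary order. Exponential growth of the constant with the number of constraints is unavoidable.**

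***Index Terms*—Pseudo-transient continuation, quadratic programming, switched systems, trajectory length**

## I. Introduction

Quadratic programming (QP) solvers on embedded or distributed hardware often depart from their nominal dynamics, since variables may be updated at different rates, rate-limited, or left idle. In this letter, we show that pseudo-transient continuation (PTC) tolerates all of these effects.

Calogero, Pagone and Rizzo [1] write the Karush-Kuhn-Tucker (KKT) conditions of a strictly convex QP as an equation $F(\lambda)=0$ in the inequality multipliers. Their Theorem 1 and Proposition 1 give global asymptotic stability of $\dot\lambda=-\beta F(\lambda)$. The proof uses a constant scalar gain $\beta$. It also uses uniqueness of the multiplier, which strict convexity alone does not ensure. We remove both restrictions and prove the stronger conclusion

$$\int_0^\infty\|\dot\lambda\|_1\,dt\le K\operatorname{dist}(\lambda(0),S)$$

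for every feasible QP, where $S$ is the set of optimal multipliers. Only the signs of the velocities are prescribed, and $K$ is independent of the linear cost and the right-hand sides.

The system in [1] is a gradient-projection flow. Convergence of such flows without uniqueness is known [2], [3], as are exponential rates under strong convexity or Polyak-Łojasiewicz conditions [4], [5]. The related gradient inclusion of a QP has recently been solved piece by piece [6]. These results use a fixed metric, as does the classical length bound for steepest descent curves [7]. In our setting, the metric may switch and degenerate arbitrarily.

In discrete time, convergence of the multipliers of Hildreth's method [8] without uniqueness follows from the work of Luo and Tseng [9] on almost cyclic and greedy orders. Primal convergence under freer orders is studied in [10], [11].

The closest length estimates concern *consistent linear equations*. Vladimirov, Elsner and Beyn [12] established bounded variation for convergent matrix products, and Güntürk and Thao [13] bounded the length of unrestricted sequences of relaxed projections onto subspaces. A consensus analogue appears in [14]. In a QP, the constraints being updated may be inconsistent when read as equations, and by an arbitrarily small amount. The multipliers can then travel far with almost no decrease in cost. Controlling this motion uniformly in the data is the main new step. To our knowledge, no finite-length theorem was available for general degenerate QPs under unrestricted gains or orders.

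Outline: Section II states and proves the length bound and derives the convergence results. Section III applies them to Model Predictive Control (MPC). Section IV gives examples that delimit the results, and Section V concludes.

## II. Pseudo-Transient Continuation with Arbitrary Gains

As in [1], we consider

$$\min_y\ \tfrac12y^\top Hy+c^\top y\quad\text{s.t.}\quad Cy=p,\quad Dy\le q,\tag{1}$$

where $H=H^\top\succ0$ and $C$ has full row rank. The matrix $D$ is arbitrary, with $m\ge1$ rows. Distances and lengths are measured in the 1-norm. Minima and maxima of vectors are componentwise, and $\lambda^-=\max\{-\lambda,0\}$.

### A. The KKT Equation

Define

$$\begin{aligned}G'&=H^{-1}-H^{-1}C^\top(CH^{-1}C^\top)^{-1}CH^{-1},\\ h'&=H^{-1}C^\top(CH^{-1}C^\top)^{-1}p-G'c,\\ G&=DG'D^\top\succeq0,\qquad b=q-Dh'.\end{aligned}\tag{2}$$

Eliminating the equalities gives the primal point $y(\lambda)=h'-G'D^\top\lambda$, whose slack is $w(\lambda)=q-Dy(\lambda)=G\lambda+b$. For any $\alpha>0$, the KKT conditions become

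$$F(\lambda):=\min\{w(\lambda),\alpha\lambda\}=0.\tag{3}$$

This is [1, Eq. (12c)] with the signs of $\lambda$ and $F$ reversed. The set $S=F^{-1}(0)$ is nonempty exactly when (1) is feasible, and then $y(\lambda)$ equals the optimum $y^*$ for all $\lambda\in S$.

A *certificate of infeasibility* is a vector $d$ with

$$d\ge0,\qquad Gd=0,\qquad b^\top d<0.\tag{4}$$

Indeed, any $\lambda^*\in S$ would give $0\le d^\top w(\lambda^*)=b^\top d$.

Our constants involve one condition number. Let $\gamma=\max_{i,j}|G_{ij}|$, with $\gamma=1$ if $G=0$. A *circuit* is a vector $z\in\ker G$ with $\|z\|_1=1$ and inclusion-minimal support. There are finitely many circuits, and those supported in a set $J$ span all kernel vectors supported in $J$. Let $\mathcal Z$ consist of the circuits and the $m$ coordinate vectors.

Let $\chi\ge1$ be the least number with the following property. For every set $\mathcal A$ of elements of $\mathcal Z$ and columns of $G/\gamma$, and every $a\in\mathbb R^m$, there is $a'$ with

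$$z^\top a'=z^\top a\quad\forall z\in\mathcal A,\qquad\|a'\|_1\le\chi\max_{z\in\mathcal A}|z^\top a|.\tag{5}$$

An empty maximum is zero. Taking a pseudoinverse for each of the finitely many sets $\mathcal A$ shows that $\chi$ is finite. It depends only on $G$.

### B. Uniform Finite Length of PTC Trajectories

*Assumption 1:* The curve $\lambda:[0,\infty)\to\mathbb R^m$ is locally absolutely continuous, and $\dot\lambda=v+e$ with $e$ integrable. For almost every $t$ and every $i$,

$$v_i(t)=0\quad\text{or}\quad v_i(t)F_i(\lambda(t))<0.\tag{6}$$

Condition (6) places no restriction on speeds or on the order in which components move. The term $e$ is an arbitrary disturbance. The system of [1] is the case $v=-\beta F(\lambda)$, $e=0$.

*Theorem 1:* There is a constant $K\le(2\chi)^{O(m^4)}$, depending only on $G$, such that the following hold for every $b$, every $\alpha>0$, and every curve satisfying Assumption 1.

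1) If (1) is feasible, then

$$\int_0^\infty\|\dot\lambda\|_1\,dt\le K\Big(\operatorname{dist}(\lambda(0),S)+\int_0^\infty\|e\|_1\,dt\Big).\tag{7}$$

2) If the curve has infinite length, then $\|\lambda(t)\|_1\to\infty$, and every cluster point of $\lambda(t)/\|\lambda(t)\|_1$ as $t\to\infty$ satisfies (4).

The proof records the gains that a given trajectory actually uses. Once these are fixed, the dynamics are linear, so the optimal slack can be split into scales that are treated by superposition.

### C. Length Estimates for a Linear Recursion

Dividing $G,b,\alpha$ by $\gamma$ and multiplying all gains by $\gamma$, we may assume in the length estimates that $|G_{ij}|\le1$. With $\|u\|_G^2=u^\top Gu$, we then have

$$\|Gu\|_\infty\le\|u\|_G\le\|u\|_1.\tag{8}$$

Fix $\eta\in(0,1]$ and consider, for $0\le k<N$,

$$v_k=-B_kw_k,\qquad w_{k+1}=w_k+G(v_k+e_k),\tag{9}$$

where each $B_k\succeq0$ is diagonal and

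$$B_k^{1/2}GB_k^{1/2}\preceq(2-\eta)I.\tag{10}$$

Lowering entries of $B_k$ preserves (10). In particular, the moves of any coordinate can be transferred from $v_k$ to the input $e_k$ without changing the sequence $w_k$.

Define the length, input size and dissipation by

$$\ell=\sum_k\|v_k\|_1,\qquad E=\sum_k\|e_k\|_1,\qquad\Phi=\sum_{k,i}|v_{k,i}||w_{k,i}|.$$

By (10), $\|v_k\|_G^2\le(2-\eta)w_k^\top B_kw_k$. Hence, if $E=0$, $w_0=s$ and $u=\sum_kv_k$, then

$$Q:=-s^\top u-\tfrac12\|u\|_G^2=\sum_k\big(w_k^\top B_kw_k-\tfrac12\|v_k\|_G^2\big)\ge\tfrac\eta2\Phi.\tag{11}$$

When $s=G\xi$, this gives

$$\eta\Phi+\|\xi+u\|_G^2\le\|\xi\|_1^2.\tag{12}$$

The first two lemmas adapt known estimates for products of projections [13], [15] to simultaneous updates with inputs.

*Lemma 1:* If $\delta>0$, $\Phi\le\delta^2$ and $E\le\delta$, then $\|w_N-w_0\|_\infty\le K_1\delta$, where $K_1=(12\chi)^m$.

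*Proof:* Suppose the gains vanish outside $J$. We prove the bound $(12\chi)^{|J|}\delta$ by induction on $|J|$. The empty case follows from (8).

Put $a=(12\chi)^{|J|-1}$. Let $n$ be the first index with $|w_{n,j}|\ge(2a+1)\delta$ for some $j\in J$, or $n=N$ if there is none.

Suppose $n<k\le N$ and $|w_{l,j}|\ge\delta$ for $n\le l<k$. During these steps, coordinate $j$ moves by at most $\Phi/\delta\le\delta$ in total. Transfer its moves to the input. The induction hypothesis, applied with $2\delta$, gives $\|w_k-w_n\|_\infty\le2a\delta$, so $|w_{k,j}|\ge\delta$ as well. Continuing up to $N$, we obtain $\|w_N-w_n\|_\infty\le2a\delta$.

If $n>0$, let $u=\sum_{k<n-1}v_k$. By the choice of $n$, $\|(Gu)_J\|_\infty\le(4a+3)\delta$. By (5), there is $u'$ with $(Gu')_J=(Gu)_J$ and $\|u'\|_1\le\chi(4a+3)\delta$. Since $u$ is supported in $J$, we have $\|u\|_G^2=u^\top Gu'$, and hence $\|Gu\|_\infty\le\|u\|_G\le\|u'\|_1$.

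The step $v_{n-1}$ and the inputs contribute at most $(\sqrt2+1)\delta$ more to $\|w_n-w_0\|_\infty$. The total is at most $(\chi(4a+3)+3+2a)\delta\le12\chi a\delta$. ■

For $E=0$, we will divide the steps into *stages*. A stage of width $\theta>0$ starting at $k$ consists of steps $k,\dots,k'-1$, where $k'$ is the first index for which their dissipation exceeds $(\theta/(2K_1))^2$. Such a stage is *complete*. If no such index exists, we set $k'=N$.

Lemma 1 gives $\|w_l-w_k\|_\infty\le\theta/2$ for $k\le l<k'$. Therefore, if $\Phi'$ is the dissipation of the stage,

$$\sum_{l=k}^{k'-1}\ \sum_{i:\,|w_{k,i}|\ge\theta}|v_{l,i}|\le2\Phi'/\theta.\tag{13}$$

*Lemma 2:* If the gains vanish outside $J$ and $w_{0,J}=(G\xi)_J$, then

$$\ell\le K_2(\|\xi\|_1+E),\qquad K_2=(45K_1^2\chi^3/\eta^2)^m.$$

*Proof:* The components of $w_0$ outside $J$ do not affect the moves, so we take $w_0=G\xi$. We use induction on $|J|$, with exponent $|J|$ in place of $m$. The empty case is trivial. Let $\kappa\ge1$ be the constant for $|J|-1$.

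By linearity, each input $e_k$ adds an unforced response starting from $Ge_k$. It thus suffices to treat $E=0$.

Let $\rho_k=\|w_{k,J}\|_\infty$, and let $\Phi_k$ be the dissipation from step $k$ onward. By (5), $w_{k,J}=(G\xi_k)_J$ for some $\xi_k$ with $\|\xi_k\|_1\le\chi\rho_k$. Thus (8) and (12) give

$$\Phi_k\le\chi^2\rho_k^2/\eta,\qquad\Phi_0\le\|\xi\|_1^2/\eta,\qquad\rho_k\le\|\xi\|_1.$$

Use consecutive stages, giving width $\rho_k$ to the one starting at $k$. If $\rho_k=0$, no further motion occurs. Otherwise, by (13), a coordinate attaining $\rho_k$ moves by at most $2\chi^2\rho_k/\eta$ during the stage. Transfer these moves to the input. The induction hypothesis then bounds the whole length of the stage by $5\kappa\chi^2\rho_k/\eta$.

For a complete stage,

$$\sqrt{\Phi_k}-\sqrt{\Phi_{k'}}\ge\frac{\Phi_k-\Phi_{k'}}{2\sqrt{\Phi_k}}\ge\frac{\sqrt\eta\,\rho_k}{8K_1^2\chi}.$$

At most one stage is incomplete, so the widths sum to at most $9K_1^2\chi\|\xi\|_1/\eta$. Summing the stage lengths completes the induction. ■

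We now allow initial slacks outside the range of $G$.

*Lemma 3:* Let $E=0$ and $w_0=s$. Suppose $\theta>0$ is such that every $z\in\mathcal Z$ satisfies $z^\top s=0$ or $|z^\top s|>\theta$. Then

$$\ell\le K_3Q/\theta,\qquad K_3=16K_1^2K_2\chi/\eta.$$

*Proof:* Use consecutive stages of width $\theta$. For the stage starting at $k$, let $J=\{i:|w_{k,i}|\le\theta\}$. Every circuit $z$ supported in $J$ satisfies $|z^\top s|=|z^\top w_k|\le\theta$, and hence $z^\top w_k=0$.

So $w_k$ is orthogonal to all kernel vectors supported in $J$. This means that $w_{k,J}=(G\xi)_J$ for some $\xi$, and by (5) we may take $\|\xi\|_1\le\chi\|w_{k,J}\|_\infty$.

Transfer the moves outside $J$ to the input. By (13) and Lemma 2, the stage has length at most

$$K_2\chi\|w_{k,J}\|_\infty+4K_2\Phi'/\theta.$$

The first term is at most $K_2\chi\theta$. It vanishes in the first stage, because $\mathcal Z$ contains the coordinate vectors. Every later stage follows a complete one, so there are at most $4K_1^2\Phi/\theta^2$ later stages. Hence $\ell\le8K_1^2K_2\chi\Phi/\theta$, and (11) concludes the proof. ■

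We call the steps (9)-(10) *explicit*. An *implicit* step uses $v_k=-B_kw_{k+1}$ instead, with any diagonal $B_k\succeq0$. It is well defined because $GB_k$ has nonnegative eigenvalues.

*Lemma 4:* Lemma 2 with $w_0=G\xi$, Lemma 3, and the inequality $Q\ge0$ remain valid for any mixture of explicit and implicit steps. Here $Q=-s^\top u-\frac12\|u\|_G^2$, as before.

*Proof:* For an implicit step with gain $B$, choose $\sigma>0$ with $\sigma B^{1/2}GB^{1/2}\preceq I$. Replace the step by its input, followed by $n$ unforced explicit steps with gain $\sigma B$. Choose $n\ge0$ at random, with $\Pr(n>j)=(1+\sigma)^{-j-1}$. Starting from $w$, these steps have expected total move

$$-\sigma B\sum_{j\ge0}\frac{(I-\sigma GB)^j}{(1+\sigma)^{j+1}}\,w=-B(I+GB)^{-1}w.$$

The series converges absolutely, since $I-\sigma GB$ has spectrum in $[0,1]$. The right-hand side is exactly the implicit move.

Make these replacements independently. By linearity, the original sequence is the expectation of a random explicit sequence, observed after each group of steps. By convexity of the norm, its length is at most the expected length. Since $Q$ is concave in $u$, its value of $Q$ is at least the expected value. Taking expectations in the explicit estimates proves all three claims. ■

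The next lemma removes the dependence on the gap $\theta$. Its separation of scales is in the spirit of Frank and Tardos [16]. Circuits are used to obtain data-independent algorithmic bounds in, e.g., [17].

*Lemma 5:* Consider any mixture of explicit and implicit steps with $E=0$ and $w_0=s$. If $R\ge0$ and the total move $u$ satisfies $\operatorname{sign}(s_i)u_i\ge-R$ for all $i$, then

$$\ell\le K_4R,\qquad K_4=\Gamma^{m(m+2)},\qquad\Gamma=32mK_3\chi.$$

*Proof:* Fix the gains and step types, and regard $s$ as a variable. Then $u(s)$ is linear, $\ell(s)$ is a seminorm, and $Q(s)$ is a nonnegative quadratic form.

We prove $\ell(s)\le\Gamma^{d(m+2)}R$ for vectors with at most $d$ nonzero entries, by induction on $d$. The case $s=0$ is trivial. Otherwise, scale $s$ and $R$ so that $\|s\|_\infty=|s_j|=1$ for some $j$.

*Splitting $s$.* The subspaces

$$L_n=\operatorname{span}\{z\in\mathcal Z:|z^\top s|\le\Gamma^{-n}\}$$

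decrease with $n$. Hence $L_n=L_{n+1}=:L$ for some $1\le n\le m+1$. Put $\tau=\Gamma^{-n}$. By (5), there is $a$ with $s-a\perp L$ and $\|a\|_1\le\chi\tau/\Gamma\le1/2$. Define

$$s'=a-\frac{a_j}{s_j-a_j}(s-a),\qquad\bar s=s-s'.$$

Then

$$\bar s\perp L,\qquad s'_j=0,\qquad\|s'\|_\infty\le4\chi\tau/\Gamma\le\tau/8.$$

If $|s_i|\le\tau$, the $i$th coordinate vector lies in $L$, so $s'_i=s_i$. In particular, $s'$ has fewer nonzero entries than $s$.

Every $z\in\mathcal Z\setminus L$ has $|z^\top s|>\tau$, and thus $|z^\top\bar s|>\tau/2$. Lemmas 3 and 4 therefore give

$$\ell(\bar s)\le\frac{2K_3}{\tau}Q(\bar s)\le\frac{4K_3}{\tau}\big(Q(s)+Q(s')\big).\tag{14}$$

*Passing the hypothesis to $s'$.* Each product $s_iu_i(s)$ is at least $-R$. Their sum is nonpositive, because $Q(s)\ge0$. Hence $|s_iu_i(s)|\le mR$ for all $i$, and $Q(s)\le mR$.

If $|s_i|>\tau$, it follows that $|u_i(s)|\le mR/\tau$. Otherwise $s'_i=s_i$. Since $u(s')=u(s)-u(\bar s)$, both cases give

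$$\operatorname{sign}(s'_i)u_i(s')\ge-R',\qquad R':=mR/\tau+\ell(\bar s).\tag{15}$$

*Closing the estimate.* By (15), $Q(s')\le m\|s'\|_\infty R'\le4m\chi\tau R'/\Gamma$. Substituting in (14) yields

$$\ell(\bar s)\le4mK_3R/\tau+R'/2.$$

Thus $R'\le10mK_3R/\tau\le\Gamma^{m+2}R/2$. By (15), the induction hypothesis applies to $s'$, and

$$\ell(s)\le\ell(\bar s)+\ell(s')\le\big(1+\Gamma^{(d-1)(m+2)}\big)R'\le\Gamma^{d(m+2)}R.\qquad■$$

*Proposition 1:* Let $\lambda_{k+1}=\lambda_k+v_k+e_k$, where each $v_k$ is an explicit or implicit move for $w_k=w(\lambda_k)$. For every $\lambda^*\in S$,

$$\sum_{k<N}\|\lambda_{k+1}-\lambda_k\|_1\le4K_2K_4X,\qquad X=\|\lambda_0-\lambda^*\|_1+E+\|\lambda_N^-\|_1.$$

*Proof:* Write $w_0=s+G\xi$, where $s=w(\lambda^*)\ge0$ and $\xi=\lambda_0-\lambda^*$. By superposition, $v_k=v_k(s)+\tilde v_k$, where $v_k(s)$ is the unforced response to $s$. Lemmas 2 and 4 give $\sum_k\|\tilde v_k\|_1\le K_2X$.

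If $s_i>0$, complementarity gives $\lambda_i^*=0$, so

$$u_i(s)=\lambda_{N,i}-\xi_i-\sum_k(\tilde v_{k,i}+e_{k,i})\ge-2K_2X.$$

Lemma 5 yields $\ell(s)\le2K_2K_4X$. Adding the lengths of $\tilde v$ and $e$ proves the claim. ■

### D. Global Convergence in Continuous Time

*Proof of Theorem 1:* Take $\eta=1$, fix $T>0$, and put $E_\infty=\int_0^\infty\|e\|_1dt$.

Where $\lambda_i<0$, we have $F_i<0$ and hence $v_i\ge0$. Integrating the derivative of $\lambda_i^-$ gives

$$W+\|\lambda^-(T)\|_1\le\|\lambda^-(0)\|_1+E_\infty,\qquad W:=\sum_i\int_{\{t\le T:\,\lambda_i<0\}}|v_i|\,dt.\tag{16}$$

Where $\lambda_i\ge0$ and $v_i\ne0$, (3) and (6) give $v_iw_i<0$.

For $\varepsilon>0$, set $\beta_i=-v_i/w_i$ where $v_iw_i<0$ and $|w_i|\ge\varepsilon$, and set $\beta_i=0$ elsewhere. These gains are integrable on $[0,T]$. Given a partition $(t_k)$ of $[0,T]$, define

$$\lambda_k=\lambda(t_k),\qquad B_k=\int_{t_k}^{t_{k+1}}\operatorname{diag}(\beta_i)\,dt,\qquad e_k=\lambda_{k+1}-\lambda_k+B_kw(\lambda_k).$$

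For fine partitions, (10) holds. As the mesh tends to zero, the polygonal length tends to the length of the curve on $[0,T]$. Uniform continuity of $w(\lambda(t))$, followed by dominated convergence, gives

$$\limsup_{\varepsilon\to0}\ \limsup_{\mathrm{mesh}\to0}\ \sum_k\|e_k\|_1\le E_\infty+W.\tag{17}$$

If (1) is feasible, then $\|\lambda^-(0)\|_1\le\operatorname{dist}(\lambda(0),S)$. Proposition 1, (16) and (17) now prove (7) with $K=8K_2K_4$, on letting $T\to\infty$. The constants $K_2$ and $\Gamma$ are $(2\chi/\eta)^{O(m^2)}$, which gives the stated size of $K$.

For part 2, put $s=w(\lambda(0))$ and choose $\theta$ as in Lemma 3. This is possible because $\mathcal Z$ is finite. For each $T$, choose a sampling that loses at most one unit of length and has input size at most $\|\lambda^-(0)\|_1+2E_\infty+1$.

Let $u_T$ and $\ell_T$ be the total move and length of the unforced response to $s$ under the sampled gains. By Lemma 2, the remaining response has length bounded independently of $T$. Hence $\lambda(T)-u_T$ is bounded, and $\ell_T\to\infty$. Lemma 3 gives

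$$\|u_T\|_1\le\ell_T\le\frac{K_3}{\theta}\Big(-s^\top u_T-\frac12\|u_T\|_G^2\Big).$$

It follows that $\|u_T\|_1\to\infty$ and $\|u_T\|_G^2\le2\|s\|_\infty\|u_T\|_1$. Every cluster point $d$ of $\lambda(T)/\|\lambda(T)\|_1$ thus satisfies $Gd=0$ and $b^\top d=s^\top d\le-\theta/K_3$. Finally, $d\ge0$ by (16). ■

We can now identify exactly which diagonal gain schedules solve a QP.

*Corollary 1:* Let $\beta_1,\dots,\beta_m\ge0$ be locally integrable, and consider

$$\dot\lambda_i=-\beta_i(t)F_i(\lambda),\qquad i=1,\dots,m.\tag{18}$$

1) If (1) is feasible, every point of $S$ is Lyapunov stable and every solution converges. All limits belong to $S$ if and only if

$$\int_0^\infty\beta_i\,dt=\infty\quad\text{for every }i.\tag{19}$$

2) Suppose (1) is feasible and $0=t_0<t_1<\cdots$ satisfy $\int_{t_k}^{t_{k+1}}\beta_i\,dt\ge1$ for all $i,k$. With $\nu=1+\max\{\alpha,\gamma\}$,

$$\sum_k\max_{t\in[t_k,t_{k+1}]}\|F(\lambda(t))\|_\infty\le\nu K\operatorname{dist}(\lambda(0),S).$$

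Moreover, the length remaining after $t_k$ decays geometrically in $k$. The ratio may depend on the QP, $\alpha$ and $\lambda(0)$, but not on the gains.

3) If (1) is infeasible and (19) holds, every solution diverges as described in part 2 of Theorem 1.

*Proof:* Since $F$ is globally Lipschitz, solutions exist uniquely, forward and backward in time. They satisfy Assumption 1 with $e=0$, so (7) gives stability and convergence in the feasible case.

Under (19), a solution of finite length cannot have a limit with $F_i\ne0$, since this would force $\int|\dot\lambda_i|\,dt=\infty$. This proves sufficiency in part 1, and also part 3.

Suppose instead that (1) is feasible and some $\beta_i$ is integrable. Fix $\bar\lambda$ with $\bar\lambda_i=-1$. By (7), a solution through $\bar\lambda$ at any time $\bar t$ then remains in a ball independent of $\bar t$. Let $|F_i|\le M$ on this ball, and choose $\bar t$ with $M\int_{\bar t}^\infty\beta_i\,dt<1$. The limit of this solution has a negative component, so it is not in $S$.

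For part 2, let $A_k$ be the length remaining after $t_k$. Each $|F_i|$ is at most $A_k-A_{k+1}$ somewhere in $[t_k,t_{k+1}]$. Since $F_i$ is $(\nu-1)$-Lipschitz, $\|F\|_\infty\le\nu(A_k-A_{k+1})$ throughout that interval. Summing gives the stated bound.

By Robinson's theorem [18], a piecewise affine map with nonempty zero set $S$ satisfies $\operatorname{dist}(\lambda,S)\le\kappa\|F(\lambda)\|_\infty$ on any given bounded set, for some $\kappa\ge1$. Apply this on the ball supplied by (7). Restarting (7) at $t_k$ gives $A_k\le K\kappa\nu(A_k-A_{k+1})$, which is geometric decay. ■

When $\beta_i\equiv\beta$ and $S$ is a singleton, part 1 recovers [1, Proposition 1]. The general PTC system of [1] is $\dot\lambda=f(F(\lambda))$, analyzed there for $f(r)=-\beta r$. Theorem 1 also covers nonlinear functionals, including saturated, normalized and greedy ones.

*Corollary 2:* Let (1) be feasible. Suppose that $f_i(r)=0$ or $f_i(r)r_i<0$ for all $r$ and $i$, and that $\|f\|_1$ is bounded away from zero on every compact set excluding the origin. Then every Carathéodory solution of $\dot\lambda=f(F(\lambda))$ on $[0,\infty)$ converges to a point of $S$.

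If moreover $\|f(r)\|_1\ge\beta>0$ for all $r\ne0$, the solution reaches its limit by time $K\operatorname{dist}(\lambda(0),S)/\beta$.

*Proof:* By (7), the solution has finite length. A limit outside $S$ would eventually keep its speed bounded away from zero, which is impossible. In the second case, the speed is at least $\beta$ until $S$ is reached, so (7) bounds the arrival time. Restarting (7) at that time shows that the solution then stays constant. ■

### E. Global Convergence in Discrete Time

Let $B_k\succeq0$ and $0\preceq T_k\preceq I$ be diagonal, and consider

$$\lambda_{k+1}=\lambda_k-\min\{B_k\hat w_k,\ T_k\lambda_k\}.\tag{20}$$

Each step is either explicit, with $\hat w_k=w(\lambda_k)$ and $B_k$ satisfying (10), or implicit, with $\hat w_k=w(\lambda_{k+1})$ and $B_k$ unrestricted. This includes:

- explicit Euler for (18), with $T_k=\alpha B_k\preceq I$;
- implicit Euler for (18), with $T_k=\alpha B_k(I+\alpha B_k)^{-1}$;
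- the method of multipliers with diagonal penalties, which is the implicit case $T_k=I$;
- Hildreth's method in any order, which is the explicit case with $\lambda_0\ge0$, $T_k=I$, and a single gain $\omega_k/G_{ii}$ per step, where $G_{ii}>0$ and $0\le\omega_k\le2-\eta$.

*Theorem 2:* If (1) is feasible, every sequence (20) satisfies

$$\sum_k\|\lambda_{k+1}-\lambda_k\|_1\le8K_2K_4\operatorname{dist}(\lambda_0,S),$$

where the constant depends only on $G$ and $\eta$.

Suppose that $\sum_k\min\{B_{k,ii},T_{k,ii}\}=\infty$ for every $i$. If (1) is feasible, the limit belongs to $S$. If (1) is infeasible, then $\|\lambda_k\|_1\to\infty$, and every cluster point of $\lambda_k/\|\lambda_k\|_1$ satisfies (4).

*Proof:* Since $\lambda_{k+1}\ge(I-T_k)\lambda_k$, no component of $\lambda_k^-$ increases.

If $\lambda_{k,i}<0$ and $T_{k,ii}\lambda_{k,i}<B_{k,ii}\hat w_{k,i}$, assign the move of coordinate $i$ to the input. Such a move reduces $\lambda_{k,i}^-$ by exactly its size. Hence $E+\|\lambda_N^-\|_1\le\|\lambda_0^-\|_1$ for every $N$.

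Every other move equals $-\tilde B_{k,ii}\hat w_{k,i}$ for some $0\le\tilde B_{k,ii}\le B_{k,ii}$. Proposition 1 now gives the length bound.

Furthermore,

$$|\lambda_{k+1,i}-\lambda_{k,i}|\ge\min\{B_{k,ii},T_{k,ii}\}\,\big|\min\{\hat w_{k,i},\lambda_{k,i}\}\big|.$$

Under the divergence condition, a sequence of finite length must therefore converge to a point of $S$. If $S$ is empty, the length is infinite. The proof of part 2 of Theorem 1 then applies without sampling, using Lemma 4 for the implicit steps. ■

## III. Application to Model Predictive Control

Consider MPC with a time-invariant linear model, fixed polyhedral constraints, and fixed weights giving $H\succ0$. The matrix $G$ is then the same at every sampling instant, while $b$ is affine in the measured state and the reference. The QP may become degenerate as the state varies, but the following bound is unaffected.

*Proposition 2:* For every feasible instance, every curve satisfying Assumption 1 with $\lambda(0)=0$ and $e=0$ obeys

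$$\sup_t\|\lambda(t)\|_1\le\int_0^\infty\|\dot\lambda\|_1\,dt\le K\chi\|b\|_\infty/\gamma.$$

*Proof:* Carathéodory's theorem for cones gives a point $\lambda^*\in S$ whose support $J$ indexes linearly independent columns of $G$. Since $G\succeq0$, the matrix $G_{JJ}$ is nonsingular. Thus $\lambda^*$ is the only vector that vanishes outside $J$ and satisfies $(G\lambda^*)_J=-b_J$. By (5), $\|\lambda^*\|_1\le\chi\|b\|_\infty/\gamma$, and (7) applies. ■

On any bounded set of feasible states and references, a single bound therefore covers the range and total motion of the multipliers under all update schedules. With $f(r)=-\beta r/\|r\|_1$ and $f(0)=0$, Corollary 2 also gives a common pseudo-time by which every instance is solved exactly.

## IV. Examples and Limits of the Results

Every pair $(G,b)$ with $G\succeq0$ arises from (1): take $H=I$, $c=0$, $D=G^{1/2}$, $q=b$, and no equalities.

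### A. Role of the Hypotheses

*1) Multipliers need not be unique:* Minimize $y^2/2$ subject to $y\le0$ and $-y\le0$. Then $S=\{(a,a):a\ge0\}$. No equilibrium is globally asymptotically stable, but Theorem 1 applies.

*2) The Lyapunov condition of [1] does not suffice:* The map $\tilde F(x)=(x_1+2x_2,\ x_2-2x_1)$ satisfies $x^\top\tilde F(x)=\|x\|_2^2$, so it meets the hypotheses of [1, Theorem 1]. Activate its two components alternately. As the phases lengthen, the period map tends to the updates $x_1\leftarrow-2x_2$, $x_2\leftarrow2x_1$, whose composition has eigenvalue $-4$. Long phases thus produce divergence.

*3) Diagonal gains cannot be replaced by positive definite ones:* Take $\alpha=1$ and

$$G=\begin{bmatrix}1&-5\\-5&26\end{bmatrix},\qquad b=\begin{bmatrix}-1\\6\end{bmatrix},\qquad B=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$

Near the solution $(1,0)$, we have $F(\lambda)=(\lambda_1-5\lambda_2-1,\ \lambda_2)$. The Jacobian of $-BF$ has trace $1$, so the solution is unstable.

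### B. Growth of the Constant

*Proposition 3:* For every $m=2n$, there is $G\succ0$ with spectral condition number below $150$ for which (7) requires $K\ge(6/5)^{n-1}/10$.

*Proof:* Split $x=\lambda-\lambda^*$ into blocks $x^1,\dots,x^n\in\mathbb R^2$, put $x^{n+1}=0$, and define

$$P=\frac35\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad d^k=x^k-Px^{k+1},\qquad x^\top Gx=\sum_{k=1}^n\|d^k\|_2^2.$$

With $\rho=\|P\|_2=3\sqrt2/5$, the condition number is at most $(1+\rho)^2/(1-\rho)^2<150$.

Set $b=-G\lambda^*$, so that $w^k=d^k-P^\top d^{k-1}$, with $d^0=0$. Take the entries of $\lambda^*$ large enough that the bounded curve constructed below has $\lambda>0$. Then $F_i$ and $w_i$ have the same sign along it.

We claim that, whenever $d^1=\dots=d^{k-1}=0$, there is a curve satisfying (6) with $e=0$ that moves only blocks $1,\dots,k$ and ends with $d^1=\dots=d^k=0$. Its length is $l_k\|d^k\|_1$, where $l_1=1$ and $l_k=1+\frac65l_{k-1}$.

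For $k=1$, a straight segment suffices. For $k>1$, move $x_i^k$ by $-td_i^k$, with $t$ running from $0$ to $1/2$ and $d_i^k$ denoting the starting value. During this move, $w_i^k=(1-\frac{43}{25}t)d_i^k$ keeps its sign, so (6) holds.

The move creates a vector $d^{k-1}$ whose 1-norm is $6/5$ times the length of the move. Remove it by the induction hypothesis, which leaves $d^k$ unchanged. Repeat, alternating between $i=1$ and $i=2$. The lengths are summable, so parametrizing the concatenation by arc length proves the claim.

Finally, start from $d^n=(1,0)$ and $d^1=\dots=d^{n-1}=0$. The initial distance from $S=\{\lambda^*\}$ is at most $\sqrt2/(1-\rho)<10$, while the length is $l_n\ge(6/5)^{n-1}$. ■

## V. Conclusions

For feasible strictly convex QPs, a componentwise sign condition bounds the whole length of a PTC trajectory in terms of its initial distance from the optimal multipliers. The constant depends only on the dual Hessian. This gives an exact convergence condition for diagonal gain schedules and covers nonlinear functionals. The same estimates handle explicit and implicit steps and yield certificates for infeasible problems.

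The constants are worst-case quantities and are too large to guide tuning. Exponential growth in $m$ is necessary, but a gap remains between our upper and lower bounds. Nonquadratic costs are also left open, since the proof relies on superposition.
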